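\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal E}
\newcommand{\Kin}{K_{\rm in}}
\newcommand{\Kout}{K_{\rm out}}
\newcommand{\Nin}{N_{\rm in}}

\begin{document}
\begin{frontmatter}
\title{Sharp Low-Temperature Laws for Hot-Tail and Thermal Runaway of Relativistic Electrons with Radiation and Wall Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Runaway electron generation is an exit problem for a stochastic differential equation in momentum, pitch angle and minor radius. We determine the runaway probabilities, up to a factor $1+o(1)$, for the relativistic test-particle model with synchrotron radiation, radial diffusion and an absorbing wall. The electric field is constant, uniform and supercritical. The temperatures tend to zero relative to the rest energy, and all other parameters are fixed. The main result gives the hot-tail yield after an instantaneous quench, uniformly over all ratios of final to initial temperature that stay away from one. It contains a stretched exponential factor that is missed by counting the electrons above the critical momentum. We also find the yield without a quench, and show that in both cases wall losses change the power of the temperature in the prefactor. Without the wall, the exit time of a thermal electron is asymptotically exponential. This proves the relativistic Connor--Hastie rate formula and extends it to radiation and to a class of general collision coefficients. The prefactors are expressed through explicit integrals and two temperature-independent limits.
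\end{abstract}
\end{frontmatter}

\section{Introduction}

The collisional drag on a fast electron decreases with its speed. In a plasma with an electric field, electrons above a critical momentum can therefore run away, and the resulting beams can damage a tokamak. Two mechanisms bring electrons there. In \emph{hot-tail} generation, the tail of a hot distribution survives a rapid cooling of the plasma. In \emph{Dreicer} generation \cite{dreicer}, thermal electrons diffuse upward in energy. Both compete with radiation and with transport to the wall.

Yang, Liu, del-Castillo-Negrete, Cao and Zhang \cite{source} built a generative surrogate for stochastic differential equations (SDEs) in bounded domains. Their main application is a three-dimensional SDE containing all of these effects, for which they compute the runaway fraction as a function of the initial temperature. At low temperature this fraction is exponentially small, and direct sampling no longer resolves it. We ask for its exact asymptotic form.

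For Dreicer generation without radiation or transport, formal expansions were developed by Gurevich, Kruskal and Bernstein, and Lebedev \cite{gurevich,kb,lebedev}. Connor and Hastie \cite{ch} gave the relativistic version, with an undetermined prefactor. The rate has been computed numerically without radiation \cite{kulsrud} and with it \cite{stahl}. Hesslow et al.\ \cite{hesslow} considered an extension to screened collisions to be apparently intractable and fitted a neural network. Hot-tail yields have been estimated by counting the electrons beyond a separatrix \cite{smith} and computed by deep learning \cite{mcdevitt}. The effect of radial diffusion has been analyzed for the avalanche mechanism \cite{hea}. Rigorous Eyring--Kramers laws \cite{begk,lms,nongibbs} do not apply here. They treat noise that is small in every direction, whereas pitch-angle scattering remains of order one.

Let $T_0$ and $\eps$ be the initial and background temperatures in units of the rest energy. For a constant supercritical field, and under Assumption~\ref{ass}, we prove that the fraction of electrons that run away before reaching the wall satisfies
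\begin{align*}
n_{\rm RE}&\sim C(s)\,T_0^{\lambda-1/4}\exp\Big(-\frac{I_0(s)}{\eps}-\frac{I_1(s)}{\sqrt\eps}\Big)&&\text{if } s=\eps/T_0\le\bar s<1,\\
n_{\rm RE}&\sim C\,\eps^{\lambda-1-(Z+1)/16}\exp\Big(-\frac{I_0(1)}{\eps}-\frac{I_1(1)}{\sqrt\eps}\Big)&&\text{if } T_0=\eps,
\end{align*}
as $T_0\to0$. Here $Z$ is the ion charge, and $I_0,I_1,\lambda$ are explicit. The first law is uniform as $s\to0$. The field and the drag determine $I_0$, scattering and radiation enter $I_1$, and the wall shifts $\lambda$. We know of no earlier derivation of the hot-tail law or of this shift, even a formal one. Removing the wall gives a proof of the Connor--Hastie formula and of its extension to radiation.

Several ideas are borrowed. The Gaussian ansatz in the pitch angle comes from \cite{gurevich,kb,lebedev,ch}, the runaway probability function from \cite{kf,zhang}, and the pairing with an approximate adjoint solution from Matkowsky and Schuss \cite{ms}. Our proof rests on a single approximate solution that is valid below, at and above the critical momentum. It is parametrized by a local temperature, and it yields barriers, an almost conserved flux and the hot-tail saddle point.

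Section~\ref{sec:setting} defines the model. Section~\ref{sec:analysis} proves seven lemmas and then the three theorems. Section~\ref{sec:app} evaluates the formulas for the coefficients of \cite{source}.

\section{Problem setting}\label{sec:setting}

Measure the momentum $p$ in units of $m_ec$ and time in relativistic collision times. Let $\xi\in[-1,1]$ be the cosine of the pitch angle, and put
\[
\gamma=\sqrt{1+p^2},\qquad v=p/\gamma,\qquad \E=\gamma-1,\qquad \Delta=\partial_\xi(1-\xi^2)\partial_\xi .
\]
The parameters are the field $\alpha>0$, the radiation strength $\sigma\ge0$ and the charge $Z>0$. The drag is $F(p)$ and the scattering rate is $\nu(p)$. Write $\zeta=Z+1$, $D=F/v$ and $\rho=\sigma\gamma p$. The process $X_t=(p_t,\xi_t)$ has generator
\begin{equation}\label{gen}
\mathcal L=\frac{\eps}{p^2}\partial_p\big(p^2mD\,\partial_p\big)+b\,\partial_p+\Big(\frac\alpha p+\frac{\sigma\xi}\gamma\Big)(1-\xi^2)\partial_\xi+\nu_\eps\Delta,
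\qquad b=\alpha\xi-\rho(1-\xi^2)-mF .
\end{equation}
With $\tilde v=v/\sqrt{2\eps}$, the thermal factors are
\[
m=\operatorname{erf}(\tilde v)-\tilde v\operatorname{erf}'(\tilde v),\qquad
\nu_\eps=\frac\nu\zeta\Big(Z+\operatorname{erf}(\tilde v)-\frac m{2\tilde v^2}+\eps v^2\Big).
\]
The minor radius solves
\begin{equation}\label{rad}
dr=G(p)D_r'(r)\,dt+\sqrt{2G(p)D_r(r)}\,dW,
\end{equation}
with independent noise, reflection at $0$ and absorption at $1$. After a change of units, the SDE of \cite{source} is the case $F=v^{-2}$, $\nu=\zeta/(2vp^2)$, with a Gaussian $G$. We impose no lower cutoff on $p$.

\begin{assumption}\label{ass}
The following data, like $\alpha,\sigma,Z$, do not depend on the temperatures.
\begin{itemize}
\item $F$ and $\nu$ are smooth and positive on $(0,\infty)$, and $F'<0$. For $f=p^2F-1$ and $f=2p^3\nu/\zeta-1$, we have $(p\partial_p)^nf=O(p)$ as $p\to0$, for every $n\ge0$.
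\item The exit momentum $p_*$ satisfies $F(p_*)<\alpha$. The critical momentum $p_c<p_*$ is defined by $F(p_c)=\alpha$.
\item $G$ is smooth and positive on $[0,\infty)$ with $G(0)=1$, and $D_r$ is smooth and positive on $[0,1]$.
\end{itemize}
\end{assumption}

Let $\tau=\inf\{t:p_t=p_*\}$. Let $\mathbb P_{\rm RE}(x,r)$ be the probability that $\tau$ precedes absorption at the wall, starting from $(x,r)$. With $dx=p^2dp\,d\xi$ on $\{p<p_*\}$, the yield is
\[
n_{\rm RE}(T_0,\eps,r)=\int\mathbb P_{\rm RE}(x,r)\,e^{-\E/T_0}dx\Big/\int e^{-\E/T_0}dx .
\]
This is the first-passage counterpart of the runaway fraction in \cite{source}. The denominator is asymptotic to $\sqrt{2\pi}\,T_0^{3/2}$.

Let $0<\mu<\mu'$ be the first two eigenvalues of $-\partial_rD_r\partial_r$ with the above boundary conditions. The corresponding diffusion survives to time $t$ with probability $\varphi(r)e^{-\mu t}+O(e^{-\mu't})$, where $\varphi>0$ on $[0,1)$. Given $X$, Eq.~\eqref{rad} is this diffusion run with the clock $\int G(p_t)dt$. Hence
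\begin{equation}\label{reduce}
\mathbb P_{\rm RE}(x,r)=\varphi(r)h_\mu(x)+O(h_{\mu'}(x)),\qquad h_\mu(x)=\mathbb E_x\exp\Big(-\mu\int_0^\tau G(p_t)\,dt\Big).
\end{equation}

\subsection{The exponents}

The following definitions make sense for any $\mu\ge0$. Put
\[
\beta=\alpha+2\rho,\quad \Omega=\sqrt{2\nu\beta/v},\quad
\omega=\frac\alpha p+\frac\sigma\gamma+\frac\nu2+\frac{\nu\rho}\beta-\mu G,\quad
\kappa=\tfrac12\big(\log(p^4D\nu)\big)' .
\]
For $0\le s<1$ define $\hat p(s)$ by $(1-s)F(\hat p)=\alpha$, and set $\hat p(1)=0$. With all functions of $p$ evaluated at $\hat p(s)$, let
\[
d(s)=(1-s)|F'|,\qquad
j(s)=\frac1{d(s)}\Big[\frac1{1-s}\Big(\frac{\nu\beta}{|F'|}\Big)'-\omega-sF\kappa\Big],\qquad \lambda=j(0).
\]
Finally, with $k_0=v(1-\alpha/F)$ and $k_1=v\Omega/\sqrt{F(F-\alpha)}$, let
\[
I_0(s)=\int_0^s\E(\hat p(s'))\,ds',\qquad I_1(s)=\int_{\hat p(s)}^{p_c}k_1\,dp,\qquad I_2(s)=\int_0^s\frac{j(s')-\lambda}{s'}\,ds' .
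\]
The functions $I_0,I_1$ do not depend on $\mu$, while
\begin{equation}\label{shift}
\lambda=\lambda|_{\mu=0}+\mu\,G(p_c)/|F'(p_c)| .
\end{equation}

\subsection{The constants}

The \emph{cold process} has generator \eqref{gen} with $\eps=0$, $m=1$, $\nu_\eps=\nu$, and is stopped at $p=0$. For it define
\[
q_0(x)=\mathbb E_x\big[e^{-\mu\int_0^\tau G(p_t)dt};\ \tau<\infty\big].
\]
For $p>p_c$ put $t=(\alpha-F)/\Omega$, let $I_c=2(v\Omega/|F'|)(p_c)$, and define
\begin{equation}\label{Kout}
N_{\rm out}(p)=\sqrt2\,t^{2\lambda}\exp\Big(\frac{\E(p)-\E(p_c)}{t^2}-\frac{I_c}t\Big),\qquad
\Kout=\lim_{p\downarrow p_c}\frac{q_0(p,1)}{N_{\rm out}(p)} .
\end{equation}
Next let $g(z,\xi)=\sum_{n\ge0}z^{2n}g_n(\xi)$, where $g_0=1$ and the polynomials $g_n$ solve $(8n/\zeta-\Delta)g_n=2\xi g_{n-1}$. Define
\begin{equation}\label{Kin}
\Nin(z)=z^{1/2-\zeta/8}e^{\zeta z/2-\zeta z^2/4},\qquad
\Kin=\lim_{z\to\infty}2\Nin(z)\int_{-1}^1g(z,\xi)e^{-z(1-\xi)}d\xi ,
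\end{equation}
and
\[
K_0=\zeta^{1/2}(\alpha/\zeta)^{\zeta/16}e^{-\zeta/4}\lim_{s\uparrow1}\hat p(s)^{\zeta/4-1}e^{-I_2(s)}.
\]
We shall prove that the three limits exist in $(0,\infty)$. Set
\begin{equation}\label{Gamma}
\Lambda=K_0\,\eps^{\lambda+1/2-\zeta/16}\exp\Big(-\frac{I_0(1)}\eps-\frac{I_1(1)}{\sqrt\eps}\Big),\qquad
\Gamma_\mu=\frac{\Kin\Kout}{2\sqrt{2\pi}}\,\eps^{-3/2}\Lambda .
\end{equation}

\section{Asymptotic analysis of the runaway probability}\label{sec:analysis}

Assumption~\ref{ass} holds throughout, and $\eps$ is small. In the lemmas, $\mu\ge0$ is any fixed number and $\mu_\eps\ge0$ satisfies $\mu_\eps=\mu+o(1/\log(1/\eps))$. We write
\[
\mathcal A=\mathcal L-\mu_\eps G,\qquad h=h_{\mu_\eps},\qquad M=e^{-\E/\eps},\qquad w=1-\xi,\qquad z=p^2\sqrt{\alpha/(\zeta\eps)} .
\]
A star denotes the formal adjoint for $dx$. Constants $c,C$ do not depend on the temperatures.

We regard $\xi$ as a coordinate on the unit sphere. Then $\mathcal L$ is smooth and elliptic on the punctured ball, and $\xi=\pm1$ produce no boundary terms. Let $\tau_0$ be the hitting time of the level $p_0=R\sqrt\eps$, where $R$ is a large constant. Define
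\[
q(x)=\mathbb E_x\big[e^{-\mu_\eps\int_0^\tau G(p_t)dt};\ \tau<\tau_0\big],
\]
so that $q=0$ for $p\le p_0$. We have $\mathcal Ah=0$ for $p>0$ and $\mathcal Aq=0$ for $p>p_0$.

\subsection{Probabilistic estimates}

\begin{lemma}\label{lem:prob}
(a) $\mathbb E_x(\tau\wedge\tau_0)\le Cp^3$ for $p\ge p_0$.

(b) The origin is never hit. From $p\le2p_0$, the level $2p_0$ is reached in mean time at most $C\eps^{3/2}$. Its hitting distributions from any two points of $\{p=p_0\}$ have total variation distance at most $1-c$.

(c) On $\{p_c<p<p_*\}$, $q_0$ is continuous and positive, and $q\to q_0$ locally uniformly.
\end{lemma}

\begin{proof}
On a fixed shell $\{\eta\le p\le p_*\}$, the direction is a spherical Brownian motion with bounded drift, run at a speed bounded above and below. By Girsanov's theorem, it enters a prescribed cap within a prescribed time, and stays there for a prescribed time, with probability bounded below uniformly in $\eps\ge0$. The noise in $p$ tends to zero, and $b\le-c$ for $\xi<0$. So the shell is left within a fixed time with probability at least $c$. A small cap around $\xi=1$ shows in the same way that $q_0>0$ for $p>p_c$.

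(a) For $R$ large and a small fixed $p_-$,
\[
\mathcal Lp^3\le C\eps/p^2+3\alpha p^2-3mp^2F\le-1\quad\text{on }[p_0,p_-].
\]
This interval is therefore left in mean time at most $p^3$, and through $p_-$ with probability at most $(p/p_-)^3$. Combined with the first paragraph for $\eta=p_-/2$, this gives $\inf_x\mathbb P_x(\tau\wedge\tau_0\le C)\ge c$ over $p\ge p_0$. Hence $\mathbb E_x(\tau\wedge\tau_0)\le C$ there, and (a) follows by stopping at $p_-$.

(b) In the variable $y=p/\sqrt\eps\le2R$, the operator $\eps^{3/2}\mathcal L$ acts on functions of $y$ as
\[
\hat D(\partial_y^2+2y^{-1}\partial_y)+O(1)\partial_y,\qquad \hat D=\eps^{3/2}mD\asymp1 .
\]
Thus $-\log y$ is superharmonic near $0$, and $\eps^{3/2}\mathcal Le^{Cy}\ge1$ for large $C$. This proves the first two claims. On $R/2\le y\le2R$ the full rescaled operator is uniformly elliptic with bounded coefficients, so Harnack's inequality gives the third.

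(c) As $\eps\to0$ and the starting points converge, the paths converge in probability to cold paths, uniformly on bounded time intervals while they stay in a fixed shell. We check that cold paths cross the boundary of $\{\eta<p<p_*\}$ on first touching it, where $\eta<p_-<p_c$.

At $p=\eta$ we have $b<0$. At a first visit to $p_*$ we have $b\ge0$, and only $b=0$ needs attention. In that case $0<\xi<1$ and $\partial_\xi b>0$. Restarting there, $t^{-3/2}(p_t-p_*)$ converges in law as $t\to0$ to a nondegenerate centered Gaussian. By Blumenthal's zero--one law, $p_t$ exceeds $p_*$ immediately.

So the exit time and exit side converge. On $\{p=\eta\}$ we have $q_0=0$ and $q\le(\eta/p_-)^3$. Letting $\eta\to0$ gives the convergence. The same argument with $\eps=0$ gives continuity.
\end{proof}

\subsection{An approximate solution across the critical momentum}

Define the \emph{local temperature} $T=T(p)$ as the unique positive root of
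\begin{equation}\label{eik}
(1-\eps/T)\,F+\sqrt T\,\Omega=\alpha .
\end{equation}
Put
\[
k=\frac vT,\quad P=\eps Dk,\quad Q=\sqrt T\,\Omega,\quad S=P+\frac Q2,\quad \theta=\frac QS,\quad a=\frac\beta Q,\quad \ell=\frac S\nu,\quad u=aw .
\]
Then $0<\theta\le2$, and
\begin{equation}\label{ids}
Q-P=\alpha-F,\qquad Qk=2\nu a,\qquad PQ^2=2\eps D\nu\beta,\qquad k\ell=2a/\theta\ge a .
\end{equation}

On $(0,p_c/2]$ we have $P\ge cF$, so $T\le C\eps$ and $Q\le C\sqrt\eps F$. Hence $P\asymp S\asymp p^{-2}$, $\ell\asymp p$ and $a\asymp z$ there. On $[p_c/2,p_*]$ we have $PQ^2\asymp\eps$. Hence $c\eps^{1/3}\le S\le C$ and $Q\to(\alpha-F)_+$ uniformly there. Moreover, $1/(a\ell)=\nu\theta/\beta$ is bounded there and tends to zero for $p<p_c$.

It follows that $a$ is large exactly when $z$ is large and $(p-p_c)_+$ is small, and that
\begin{equation}\label{Jbound}
\int_p^{p_c+\eta}\frac{dp}{a\ell}\le C\Big(\frac1z+\eta\Big)+o(1)\qquad(\eps^{1/4}\le p\le p_c+\eta\le p_*).
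\end{equation}

Let $\delta=\ell\partial_p$, taken at fixed $u$. Call a function of $p$ \emph{tame} if it and each of its $\delta$-derivatives are bounded on $[\eps^{1/4},p_*]$, uniformly in $\eps$. Differentiating Eq.~\eqref{eik} gives
\begin{equation}\label{dT}
\delta\log T=\frac{\tilde d}\nu=-\frac{F'}\nu+\Big(1-\frac\theta2\Big)\delta\log F-\theta\,\delta\log\Omega,\qquad
\tilde d=-\Big(1-\frac\eps T\Big)F'-\sqrt T\,\Omega' .
\end{equation}
Consider the algebra generated by $\theta$, $\ell/p$ and the fixed functions whose $(p\partial_p)$-derivatives of all orders $n\ge0$ are bounded. Its elements are bounded. By Eq.~\eqref{dT}, it contains $\delta\log f$ for $f=T,k,P,Q,S,a,\ell$, and so it is closed under $\delta$. All these logarithmic derivatives are therefore tame, as are $\theta$ and $1/a$.

Let $\omega_\eps$ be $\omega$ with $\mu_\eps$ in place of $\mu$, and define
\begin{equation}\label{N}
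N=A\,e^{\int k\,dp},\qquad A=\sqrt\theta\,\exp\Big(-\int\frac{\omega_\eps+P\kappa}S\,dp\Big).
\end{equation}
The multiplicative constant is fixed in Lemma~\ref{lem:N}. Let $\mathcal B=(\nu N)^{-1}\mathcal AN$, and let $\mathcal B^\dagger$ be its formal adjoint for $\ell^{-1}dp\,du$. Then
\begin{equation}\label{adj}
\mathcal A^*\Big(\frac{a\,\Psi}{p^2SN}\Big)=\frac{\nu a}{p^2SN}\,\mathcal B^\dagger\Psi .
\end{equation}
We write $\langle f\rangle=\int_0^\infty2e^{-2u}f\,du$, so that $\langle u\rangle=\langle u^2\rangle=\frac12$.

\begin{lemma}\label{lem:wkb}
There are polynomials $\phi_\pm$ in $u$, of degree at most two and with tame coefficients, such that $\Psi_\pm=e^{-u}(1+\phi_\pm/a)$ satisfy
\[
|\mathcal B\Psi_+|+|\mathcal B^\dagger\Psi_-|\le Ce^{-u/2}/a\qquad(\eps^{1/4}\le p\le p_*).
\]
\end{lemma}

\begin{proof}
At fixed $\xi$, the operator $\ell\partial_p$ equals $\mathcal D=\delta+(\delta\log a)u\partial_u$. For $m=1$ we have $b=Q-P-Qu+\rho w^2$. Substitution and Eq.~\eqref{ids} give
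\begin{equation}\label{B}
\mathcal B=2a\mathcal H+Y\delta+\mathcal T+\mathcal R,\qquad
\mathcal H=\partial_uu\partial_u+1-u,\qquad Y=\frac{P+Q(1-u)}S=1+\theta\big(\tfrac12-u\big),
\end{equation}
where
\[
\mathcal T=Y\big[\delta\log A+(\delta\log a)u\partial_u\big]+\frac{(p^2P)'}{\nu p^2}+\frac{2\rho}\beta u^2
-\frac2\nu\Big(\frac\alpha p+\frac\sigma\gamma\Big)u\partial_u-\partial_uu^2\partial_u-\frac{\mu_\eps G}\nu
\]
has tame coefficients. The remainder $\mathcal R$ is the conjugate by $A$ of
\[
\frac{PQ}{2aS^2}\Big[\mathcal D^2+\Big(\delta\log\frac{p^2D}\ell\Big)\mathcal D\Big]+\frac{\rho\theta u^2}{\beta a}\mathcal D
+\frac w\nu\Big(\frac\alpha p+\frac{\sigma(3-w)}\gamma\Big)u\partial_u+\Big(\frac{\nu_\eps}\nu-1\Big)\Delta ,
\]
plus terms containing $m-1$ or $m'$, whose coefficients are smaller than any power of $\eps$.

Here $\Delta=2a\partial_uu\partial_u-\partial_uu^2\partial_u$. Also $|\nu_\eps/\nu-1|\le C\eps/p^2\le C/a^2$, since $\eps a^2=\beta P/(2\nu D)\le Cp^4$. Thus $a\mathcal R$ and $a\mathcal R^\dagger$ are second-order operators in $\delta,\partial_u$ whose coefficients are polynomials in $u$ with bounded coefficients.

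We have
\[
\nu\langle e^u\mathcal Te^{-u}\rangle=S\frac{A'}A+P\Big(\frac{P'}P-\frac{a'}{2a}+\frac2p\Big)+\omega_\eps .
\]
By the third identity in Eq.~\eqref{ids}, the bracket equals $\kappa+\frac12(\log(P/Q))'$. Also $P(\log(P/Q))'=-S(\log\theta)'$. So the average vanishes by Eq.~\eqref{N}. Since $\langle Y\rangle=1$, the adjoint average $\langle e^u(\mathcal T^\dagger-(\delta Y))e^{-u}\rangle$ vanishes too.

Finally, $e^u\mathcal He^{-u}=u\partial_u^2+(1-2u)\partial_u$ maps the polynomials of degree at most two onto those with zero average. We can therefore choose $\phi_\pm$ to cancel the terms of order one. The remaining terms are bounded by $a^{-1}e^{-u}$ times a polynomial.
\end{proof}

For $p>p_c$, the quantities $T,k,P,Q,S,a,\ell$ extend smoothly to $\eps=0$, with $P=0$. Equation~\eqref{B} and Lemma~\ref{lem:wkb} pass to this limit.

\begin{lemma}\label{lem:N}
The limit $K_0$ exists in $(0,\infty)$, and $N$ can be normalized so that the following hold as $\eps\to0$.

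(a) For each $\bar s<1$, uniformly where $s=\eps/T\le\bar s$ and $T$ is small,
\[
N=\sqrt\theta\,\exp\Big(\frac\E T+\Xi+O(\sqrt T)+o(1)\Big),\qquad
\Xi=\lambda\log T-\frac{I_0(s)}\eps-\frac{I_1(s)}{\sqrt\eps}-I_2(s).
\]

(b) On $p>p_c$, $N$ converges locally in $C^1$ to a positive function $N_0$, and $N_0\sim N_{\rm out}$ as $p\downarrow p_c$.

(c) $NM\sim\Lambda\Nin(z)$ uniformly where $p\ge\eps^{1/4}$ and $z$ is bounded.
\end{lemma}

\begin{proof}
We may take $\bar s\ge1/2$. Since $|\Omega'|\le C|F'|$, Eq.~\eqref{eik} defines $p$ as a smooth function of $(s,\sqrt T)$ in the range of (a). Lagrange inversion at fixed $s$ gives
\[
\E(p)=\E+\sqrt T\,\frac{v\Omega}{d(s)}+\frac T{(1-s)d(s)}\Big(\frac{\nu\beta}{|F'|}\Big)'+O(T^{3/2}),
\]
with the right side evaluated at $\hat p(s)$. From $k\,dp=d\E/T$ and Eq.~\eqref{dT},
\[
\frac d{dT}\Big(\log\frac N{\sqrt\theta}-\frac\E T\Big)=\frac{\E(p)}{T^2}-\frac{\omega_\eps+sF\kappa}{\tilde d\,T}.
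\]
We have $I_1'(s)=v\Omega/(d(s)\sqrt s)$. So the right side differs from $d\Xi/dT$ by $T^{-1/2}$ times a continuous function of $(s,\sqrt T)$, plus $O(|\mu_\eps-\mu|/T)$. Normalize $N$ so that (a) is exact at $T=2\eps$, and integrate. This proves (a). Dominated convergence gives (b) near $p_c$, and Eq.~\eqref{N} extends it to all $p>p_c$.

For (c), first fix $p<p_c$ and put $s'=1-\alpha/F$. Then $s=s'+\sqrt{\eps/s'}\,\Omega/F+O(\eps)$, and $\E s'-I_0(s')=-\int_p^{p_c}k_0\,dp$. Taylor expansion in (a) gives
\begin{equation}\label{mid}
N\sim\eps^{\lambda+1/4}A_0(p)\exp\Big(-\int_p^{p_c}\Big(\frac{k_0}\eps+\frac{k_1}{\sqrt\eps}\Big)dp\Big),
\end{equation}
where
\[
A_0=(s')^{-\lambda-3/4}\sqrt{\Omega/F}\,\exp\Big(-I_2(s')-\frac{\nu\beta}{s'F\,d(s')}\Big).
\]

On $[\eps^{1/4},p_c/2]$, iterating $P=F-\alpha+\Omega\sqrt{\eps F/P}$ gives, uniformly,
\[
k=\frac{k_0}\eps+\frac{k_1}{\sqrt\eps}-\frac{\nu\beta}{(F-\alpha)^2}+O(\sqrt\eps),\qquad
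\frac{\omega_\eps+P\kappa}S=\frac{\omega_\eps}{F-\alpha}+\kappa+O\Big(\frac{\sqrt\eps}p\Big),
\]
and $\theta\sim\sqrt{\eps F}\,\Omega(F-\alpha)^{-3/2}$. The errors have integral $o(1)$. So the ratio of the two sides of Eq.~\eqref{mid} converges uniformly on this interval, and the limit is $1$.

Since $\omega/(F-\alpha)+\kappa=(\zeta/4-1)/p+O(1)$, the same expansions show that $p^{\zeta/4-1}A_0(p)$ has a finite positive limit at $0$. As $p\to0$ we have $\Omega/F\to\sqrt{\alpha\zeta}$ and $\nu\beta/(s'Fd(s'))\to\zeta/4$. Hence $K_0$ exists, and the limit equals $K_0(\alpha/\zeta)^{1/4-\zeta/16}$. For bounded $z$,
\[
\frac1\eps\int_0^pk_0\,dp=\frac\E\eps-\frac{\zeta z^2}4+o(1),\qquad \frac1{\sqrt\eps}\int_0^pk_1\,dp=\frac{\zeta z}2+o(1).
\]
Substituting these and $p=z^{1/2}(\zeta\eps/\alpha)^{1/4}$ in Eq.~\eqref{mid} proves (c).
\end{proof}

\subsection{Bounds and limiting profile}

Let $p_1=L\eps^{1/4}$ and $p_2=p_c+1/L$, where $L$ is any sufficiently large constant. Then $a$ is as large as we wish on $[p_1,p_2]$, and it stays bounded at both endpoints as $\eps\to0$.

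\begin{lemma}\label{lem:bound}
On $[p_1,p_2]$ we have $q\le CN(e^{-u}+a^{-2})$. The function $qM/\Lambda$ is bounded on $\{p<p_*\}$ and tends to zero at every fixed point. Moreover, $q_0(p,1)\ge cN_0(p)$ for $p_c<p\le p_2$.
\end{lemma}

\begin{proof}
Let $J(p)=\int_p^{p_*}dp/(a\ell)$, which is bounded by Eq.~\eqref{Jbound}. Define
\[
W_\pm=e^{\pm C_1J}\Big[\Psi_+\pm a^{-2}\big(1+\tfrac14C_1\theta ue^{-u}\big)\Big].
\]
We use $\delta J=-1/a$, $\mathcal H(ue^{-u})=(1-2u)e^{-u}$ and $u\le2a$. On functions independent of $u$, the coefficients of $\mathcal R$ are $O((1+u^2)/a)=O(1+u)$. Equation~\eqref{B} and Lemma~\ref{lem:wkb} therefore give
\[
\pm a\,e^{\mp C_1J}\mathcal BW_\pm\le C-C_1e^{-u}+2-2u\Big(1-\frac{\rho w}\beta\Big)+C'\,\frac{1+u}a ,
\]
where only $C'$ depends on $C_1$. Since $1-\rho w/\beta\ge\alpha/\beta\ge c$, the right side is negative once $C_1$, and then $L$, are large.

So $NW_+$ is a supersolution and $NW_-$ is a subsolution on $[p_1,p_2]$. There $W_+\asymp e^{-u}+a^{-2}$, $W_-\le C$, and $W_-\ge c$ at $u=0$. By Lemma~\ref{lem:N}(b), $N(p_2)\asymp1$. Write $\bar q(p)=\max_\xi q(p,\xi)$. The maximum principle gives
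\begin{equation}\label{up}
q\le\bar q(p_1)+CNW_+\quad\text{on }[p_1,p_2].
\end{equation}

On $[p_0,2p_1]$ define $W_0$ by $W_0(p_0)=0$ and
\[
W_0'=\frac1{\eps p^2mD}\exp\Big(\frac1\eps\int_{p_0}^p\Big(v-\frac\alpha{mD}\Big)dp\Big).
\]
Then $\mathcal LW_0=(b-\alpha+mF)W_0'\le0$ and $W_0\asymp1/M-1/M(p_0)$. Hence $q\le C\bar q(2p_1)M(2p_1)/M$ on this interval. In particular $\bar q(p_1)\le\frac12\bar q(2p_1)$.

Equation~\eqref{up} now gives $\bar q(2p_1)\le CN(2p_1)$. By Lemma~\ref{lem:N}(c), $q\le C\Lambda/M$ for $p\le2p_1$, and $\bar q(p_1)\le CN(p_1)$. On $[p_1,p_2]$,
\[
\delta\log\frac N{a^2}=k\ell+O(1)>0,\qquad \delta\log(NM)=-\frac{2aS}{PQ}(\alpha-Q)+O(1)\le-a .
\]
The first inequality lets us absorb $\bar q(p_1)$ in Eq.~\eqref{up}. The second gives both claims about $qM/\Lambda$, using $qM\le C(NM)(p_2)$ for $p\ge p_2$.

Finally, $q(p_2,\cdot)\ge c$ by Lemma~\ref{lem:prob}(c). The maximum principle gives $q\ge cNW_--CN(p_1)$. Since $N(p_1)\to0$, the lower bound follows.
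\end{proof}

Let $V=a\Psi_-/(p^2SN)$, and define the flux
\[
\mathcal J(p)=p^2\int_{-1}^1\big[\eps mD(V\partial_pq-q\,\partial_pV)+b\,qV\big]d\xi ,
\]
with derivatives at fixed $\xi$. For a test function $\psi(p)$, integration by parts gives
\begin{equation}\label{smooth}
\int\psi\mathcal J\,dp=\int q\,\mathcal C_\psi V\,dx,\qquad
\mathcal C_\psi f=\psi\,(bf-2\eps mD\partial_pf)-\frac\eps{p^2}(p^2mD\psi)'f .
\end{equation}
If $\psi=-\chi'$, then $\mathcal C_\psi$ is the commutator $[\mathcal A^*,\chi]$.

\begin{lemma}\label{lem:profile}
The limit $\Kout$ exists in $(0,\infty)$. Let $\eps\to0$, and let $p_\eps\in[p_1,p_2]$ satisfy $a(p_\eps)\to\infty$. Then $\mathcal J(p_\eps)\to\Kout/2$. In the variables $u$ and $y=2a(p_\eps)\int_{p_\eps}^pdp/\ell$, the ratio $q/N$ converges weak-$*$ on compact sets to $\Kout e^{-u}$.
\end{lemma}

\begin{proof}
\emph{The flux.} By Eq.~\eqref{adj} and Lemmas~\ref{lem:wkb} and~\ref{lem:bound},
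\[
|\mathcal J'|=\Big|\frac1\ell\int\frac qN\,\mathcal B^\dagger\Psi_-\,du\Big|\le\frac C{a\ell}.
\]
So $\mathcal J$ is uniformly Lipschitz on $(p_c,p_2)$. By Eq.~\eqref{smooth} and Lemma~\ref{lem:prob}(c), it converges there to the cold flux. The cold flux is then Lipschitz and has a limit at $p_c$, which we call $K/2$. Equation~\eqref{Jbound} gives $\mathcal J(p_\eps)\to K/2$.

\emph{The limit equation.} On bounded ranges of $y$, tameness gives $a/a(p_\eps)\to1$. Along a subsequence, $\theta$ tends to a constant and $q/N$ tends weak-$*$ to $e^{-u}\Phi$, with $\Phi$ bounded by Lemma~\ref{lem:bound}. Divide $\mathcal B(q/N)=0$ by $2a$ and use Eq.~\eqref{B}. In the sense of distributions,
\begin{equation}\label{liou}
\eta\Phi_{yy}+Y\Phi_y+u\Phi_{uu}+(1-2u)\Phi_u=0,\qquad \eta=\lim PQ/S^2\ge0 .
\end{equation}
Regard $u$ as the squared norm of a point in the plane. The equation then holds across $u=0$, and its last two terms form a planar Ornstein--Uhlenbeck generator with invariant average $\langle\cdot\rangle$.

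\emph{Bounded solutions are constant.} After mollifying in $y$, we may assume that $\Phi$ is smooth with bounded $y$-derivatives. Averaging Eq.~\eqref{liou} shows that $\langle Y\Phi+\eta\Phi_y\rangle$ is constant. Since $\langle Y\rangle=1$, we can make it zero by subtracting a constant from $\Phi$. The bounded function $U(y)=\langle\frac12Y\Phi^2+\eta\Phi\Phi_y\rangle$ satisfies
\[
U'=\langle u\Phi_u^2+\eta\Phi_y^2\rangle\ge0 .
\]
So $U'\to0$ along sequences tending to $+\infty$ and to $-\infty$. Along them, $\eta\Phi_y\to0$ in mean square, and so does $\Phi-\langle\Phi\rangle$ by the Gaussian Poincar\'e inequality. The relation $\langle Y\Phi+\eta\Phi_y\rangle=0$ then forces $\langle\Phi\rangle\to0$, and hence $U\to0$. Being monotone, $U$ vanishes identically. Thus $\Phi_u=\eta\Phi_y=0$, and the same relation gives $\Phi=0$.

\emph{The constant.} In Eq.~\eqref{smooth} take $\psi\,dp=\hat\psi(y)dy$, with $\hat\psi$ a fixed bump of mass one. The limit is
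\[
K/2=\iint\Phi\,(Y\hat\psi-\eta\hat\psi')e^{-2u}du\,dy=\Phi/2 .
\]
So every subsequential limit of $q/N$ is $Ke^{-u}$.

The same argument applies to $q_0/N_0$ at points decreasing to $p_c$. In that case there is no second derivative in $y$, and $Y=2(1-u)$. For $u<1/2$ the rescaled equations are uniformly parabolic, with time $-y$ and uniformly smooth coefficients. Interior estimates make the convergence pointwise at $u=0$. Thus $q_0(p,1)/N_0(p)\to K$. Lemma~\ref{lem:N}(b) gives $K=\Kout$, and Lemma~\ref{lem:bound} gives $K>0$.
\end{proof}

\subsection{Matching with the thermal bulk}

Let $\xi_t$ be the diffusion generated by $\Delta$. Expanding the exponential shows that
\[
g(z,\xi)=\mathbb E_\xi\exp\Big(2z^2\int_0^\infty e^{-8t/\zeta}\xi_t\,dt\Big)>0,\qquad |g_n|\le\frac{(\zeta/4)^n}{n!} .
\]
Since $g_n$ has degree at most $n$, the series can be differentiated termwise, and
\begin{equation}\label{geq}
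\frac4\zeta\,z\partial_zg=\Delta g+2z^2\xi g .
\end{equation}
In this subsection, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(d\xi)$.

\begin{lemma}\label{lem:g}
The limit $\Kin$ exists in $(0,\infty)$, and $\|\Nin g-\Kin ze^{-zw}\|=o(\sqrt z)$ as $z\to\infty$.
\end{lemma}

\begin{proof}
Put $t=\frac\zeta4\log z$, $e_z=e^{-zw}/\|e^{-zw}\|$ and $\hat g=z^{-1/2}\Nin g$. Equation~\eqref{geq} becomes
\[
\partial_t\hat g=(\mathcal O_z+\varrho)\hat g,\qquad \varrho=2zw-z^2w^2-\tfrac12\le\tfrac12,
\]
where $\mathcal O_z(e_zf)=e_z^{-1}\partial_w\big(w(2-w)e_z^2\,\partial_wf\big)$. We have $\|\varrho e_z\|+\|\partial_te_z\|\le C$ and $(\varrho e_z,e_z)=O(e^{-z})$.

Let $\mathcal Q(f)=\int w(2-w)f_w^2e_z^2\,dw$, and let $\Pi$ be the distribution function of $e_z^2dw$. Writing the variance for this measure as a double integral and applying Cauchy--Schwarz gives, for large $z$,
\[
\operatorname{Var}f\le\mathcal Q(f)\int_0^2\frac{\Pi(1-\Pi)}{w(2-w)e_z^2}\,dw\le\frac{C\log z}z\,\mathcal Q(f)\le z^{-1/2}\mathcal Q(f).
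\]
Here we used $\Pi\le\min(1,Czw)$ and $1-\Pi\le e_z^2\min(2-w,1/(2z))$.

Set $n_0=(\hat g,e_z)>0$ and $n_1=\|\hat g-n_0e_z\|$. Then
\[
|\partial_tn_0|\le Ce^{-z}n_0+Cn_1,\qquad \partial_tn_1\le-\tfrac12\sqrt z\,n_1+Cn_0 .
\]
The logarithmic derivative of $n_0+2Cz^{-1/2}n_1$ is at most $C'z^{-1/2}$, which is integrable in $t$. So $n_0$ is bounded, $n_1=O(z^{-1/2})$, and $n_0$ converges.

To see that the limit is positive, let $f=\log(\hat g/e_z)$. Then
\[
\partial_t\!\int fe_z^2=\mathcal Q(f)+2\!\int fe_z\partial_te_z+(\varrho e_z,e_z)\ge\mathcal Q(f)-C\sqrt{\operatorname{Var}f}-Ce^{-z}\ge-C'z^{-1/2}.
\]
By Jensen's inequality, $n_0\ge\exp\int fe_z^2\ge c$. The lemma follows, with $\Kin=\sqrt2\lim n_0$.
\end{proof}

A \emph{thermal start} means either an initial point with $p=O(\sqrt\eps)$, or the initial law proportional to $M\,dx$.

\begin{lemma}\label{lem:h}
For a thermal start, $\mathbb E\,h(X_0)\sim\Gamma_\mu/(\Gamma_\mu+\mu_\eps)$.
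\end{lemma}

\begin{proof}
\emph{Leveling.} Let $\bar h$ and $h^\circ$ be the minimum and the oscillation of $h$ on $\{p=p_0\}$. Put $\Lambda_1=\Lambda+\bar h\mu_\eps\eps^{3/2}$. Stopping at $\tau\wedge\tau_0$ and using Lemma~\ref{lem:prob}(a) gives
\[
-C\bar h\mu_\eps p^3\le h-\bar h-(1-\bar h)q\le h^\circ\qquad(p\ge p_0).
\]
By Lemma~\ref{lem:bound}, $-C\Lambda_1\le h-\bar h\le h^\circ+C\Lambda$ on $\{p=2p_0\}$. Stopping at that level and using Lemma~\ref{lem:prob}(b) gives
\[
h^\circ\le(1-c)(h^\circ+C\Lambda_1)+C\mu_\eps\eps^{3/2}(\bar h+h^\circ+\Lambda).
\]
Hence $h^\circ\le C\Lambda_1$, and $|h-\bar h|\le C\Lambda_1$ for $p\le2p_0$. Altogether,
\begin{equation}\label{level}
|h-\bar h-(1-\bar h)q|\le C\Lambda_1\big(1+p^3\eps^{-3/2}\big),\qquad |h-\bar h|\le C\Lambda_1/M .
\end{equation}

\emph{The test function.} Fix a large $z_*$. Let $\chi$ be a smooth function of $z$ that decreases from $1$ to $0$ on $[z_*,2z_*]$. Put $\psi=-d\chi/dp$ and $f=\chi Mg$. Let
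\[
\mathcal F=(b+mF)\partial_p+(\alpha/p+\sigma\xi/\gamma)(1-\xi^2)\partial_\xi
\]
be the force field. Its divergence is bounded. The rest of $\mathcal L$ is symmetric for $M\,dx$, so
\[
\frac{\mathcal A^*(Mg)}M=\frac\eps{p^2}\partial_p(p^2mD\partial_pg)-mF\partial_pg+\nu_\eps\Delta g+\frac v\eps(b+mF)g-\mathcal Fg-(\operatorname{div}\mathcal F+\mu_\eps G)g .
\]

For $z\le2z_*$, the derivatives of $g$ with respect to $\log p$ and $\xi$ are $O(p^4/\eps)$. For $p\ge\sqrt\eps$, the leading parts of the second, third and fourth terms have size $p/\eps$ and cancel by Eq.~\eqref{geq}. The corrections are smaller by a factor $O(p+\eps/p^2)$. For $p\le\sqrt\eps$ we have $m\asymp p^3\eps^{-3/2}$, and every term is $O(1/p)$. Thus
\[
|\mathcal A^*(Mg)|\le C(z_*)\,(p^2/\eps+1/p)\,M .
\]
By Eq.~\eqref{level}, $\int\chi\,|h-\bar h|\,|\mathcal A^*(Mg)|\,dx=O(\eps^{1/4}\Lambda_1)$.

Green's identity gives $\int h\mathcal A^*f\,dx=0$ and $\int\mathcal A^*f\,dx=-\mu_\eps\int Gf\,dx$. The origin contributes nothing, because for fixed $\eps$ a cutoff at radius $\eta$ produces terms $O(\eta^{-2})$ on a volume $O(\eta^3)$. Therefore
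\begin{equation}\label{green}
\bar h\mu_\eps\int Gf\,dx=\int(h-\bar h)\mathcal A^*f\,dx=(1-\bar h)\int q\,\mathcal C_\psi(Mg)\,dx+o(\Lambda_1).
\end{equation}
The last step uses Eq.~\eqref{level} and the bound $M\le e^{-c/\sqrt\eps}$ on the support of $\psi$.

\emph{Matching.} If $\tilde g$ and $p\partial_p\tilde g$ are bounded on that support, then
\[
\int q\,\mathcal C_\psi(M\tilde g)\,dx=\int\psi\,(qM,\tilde g)\,dp+o(\Lambda).
\]
This applies to $g$. It also applies to $\Lambda V/M$, by Lemma~\ref{lem:N}(c) and the formula for $\delta\log(NM)$.

On the support of $\psi$ we have $a/z\to1$ and $p^2S\to1$. Let $\eps\to0$ first and $z_*\to\infty$ afterwards. Lemmas~\ref{lem:N}, \ref{lem:bound} and~\ref{lem:g} give
\[
\|qM\|\le C\Lambda\Nin/\sqrt z,\qquad \|g-\Kin\Lambda V/M\|=o(\sqrt z/\Nin),
\]
with $C$ independent of $z_*$. So we may replace $Mg$ by $\Kin\Lambda V$ in the last integral of Eq.~\eqref{green}, with error $o(\Lambda)$. By Eq.~\eqref{smooth} and Lemma~\ref{lem:profile}, that integral is $\frac12\Kin\Kout\Lambda+o(\Lambda)$. Since $\int Gf\,dx\sim\sqrt{2\pi}\,\eps^{3/2}$, we obtain
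\[
\bar h\mu_\eps=(1-\bar h)\Gamma_\mu+o(\Gamma_\mu+\bar h\mu_\eps).
\]
Hence $\bar h\sim\Gamma_\mu/(\Gamma_\mu+\mu_\eps)$, and $\Lambda_1=O(\Lambda)=O(\eps^{3/2}\bar h)$.

Equation~\eqref{level} now gives the claim for $p=O(\sqrt\eps)$. For the Maxwellian start, $|h-\bar h|M/\Lambda$ is bounded and tends to zero pointwise, by Eq.~\eqref{level} and Lemma~\ref{lem:bound}. So $\eps^{-3/2}\int|h-\bar h|M\,dx=o(\bar h)$.
\end{proof}

\subsection{The runaway laws}

In Theorems~\ref{thm:hot} and~\ref{thm:wall}, $\mu$ is again the first radial eigenvalue.

\begin{theorem}[Hot-tail yield]\label{thm:hot}
Let Assumption~\ref{ass} hold, and fix $\bar s\in(0,1)$ and $r\in[0,1)$. As $T_0\to0$, uniformly for $s=\eps/T_0\in(0,\bar s]$,
\begin{equation}\label{hot}
n_{\rm RE}(T_0,\eps,r)\sim\varphi(r)\,\Kout\,H(s)\,T_0^{\lambda-1/4}\exp\Big(-\frac{I_0(s)}\eps-\frac{I_1(s)}{\sqrt\eps}\Big),
\end{equation}
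where
\[
H(s)=e^{-I_2(s)}\,\frac{p^2\,\Omega^{3/2}}{\beta\sqrt{v\,d(s)}}\bigg|_{p=\hat p(s)} .
\]
Without the wall, the same formula with $\mu=0$ and $\varphi=1$ gives the fraction that reaches $p_*$ before the thermal level $R\sqrt\eps$, for any sufficiently large fixed $R$.
\end{theorem}

\begin{proof}
Take $\mu_\eps=\mu$ and any sequence of admissible temperatures. We first evaluate $\int qe^{-\E/T_0}dx$.

Let $p^\circ=\hat p(s)+O(\sqrt{T_0})$ be the point where $T=T_0$, and put
\[
\varsigma=\int_{p^\circ}^p\frac{dp}\ell,\qquad W=e^{-\E/T_0}\,\frac{Np^2\ell}a,\qquad B=(k\ell)(p^\circ).
\]
At $p^\circ$ we have $a\asymp T_0^{-1/2}$ and $a\le B=2a^2S/\beta\le Ca^2$. On $[p_1,p_2]$,
\begin{equation}\label{lap}
\int qe^{-\E/T_0}dx=\int W\Big(\int\frac qN\,du\Big)d\varsigma,\qquad
\frac{d\log W}{d\varsigma}=k\ell\Big(1-\frac T{T_0}\Big)+O(1).
\end{equation}
The inner integral is bounded by Lemma~\ref{lem:bound}.

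\emph{Localization.} Take $L$ large, depending on $\bar s$. Where $\eps/T\le(1+\bar s)/2$, Eq.~\eqref{dT} gives $d\log T/d\varsigma\asymp1$. Elsewhere $T/T_0\le2\bar s/(1+\bar s)<1$. So $T/T_0-1$ has the sign of $\varsigma$ and modulus at least $c\min(|\varsigma|,1)$. Also $k\ell\asymp B$ for $|\varsigma|\le1$, and $k\ell\ge a$ is large throughout. Hence
\[
W\le CW(p^\circ)\exp\big(-cB\min(\varsigma^2,1)-|\varsigma|\big).
\]

The region $p\ge p_2$ contributes at most $CW(p_2)$, since $q\le1$. The region $p\le p_1$ contributes at most $CW(p_1)$, since $q\le C\Lambda/M$ and $e^{-\E/T_0}/M$ is increasing. Both endpoints have $|\varsigma|\ge1$, because $a$ is bounded there and $\delta\log a$ is bounded. Only the windows $|\varsigma|\le CB^{-1/2}$ therefore matter.

\emph{The main term.} On such a window, Eqs.~\eqref{dT} and~\eqref{lap} give
\[
W\sim W(p^\circ)\exp\Big(-\frac{B\,d(s)}{2\nu(p^\circ)}\varsigma^2\Big).
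\]
The width $B^{-1/2}$ is at least $c/a(p^\circ)$. Divide the window into intervals of length $\eta/a(p^\circ)$. On each of them the Gaussian varies by a factor $1+O(\eta)$.

The average of $\int(q/N)\,du$ over each interval tends to $\Kout$. This follows from Lemma~\ref{lem:profile}, with Lemma~\ref{lem:bound} controlling large $u$. The convergence is uniform over the intervals, because Lemma~\ref{lem:profile} allows any sequence of centers. Letting $\eta\to0$ and then widening the window, we obtain
\[
\int qe^{-\E/T_0}dx\sim\Kout\,W(p^\circ)\sqrt{\frac{2\pi\nu}{B\,d(s)}}
=\Kout\,Ne^{-\E/T_0}\,\frac{p^2Q}\beta\sqrt{\frac{2\pi ST_0}{v\,d(s)}}\ \bigg|_{p^\circ}.
\]
By Lemma~\ref{lem:N}(a), $Ne^{-\E/T_0}\sim\sqrt{Q/S}\,e^\Xi$ at $p^\circ$. The factor $S$ cancels, and $Q=\sqrt{T_0}\,\Omega$. Division by $\sqrt{2\pi}\,T_0^{3/2}$ gives the right side of Eq.~\eqref{hot} without $\varphi$. For $\mu=0$ this is the last assertion.

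\emph{The wall.} For $\mu>0$, Lemma~\ref{lem:h} gives $0\le h-q\le\sup_{p\le p_0}h=O(\Gamma_\mu)$. This is negligible, because $I_0(1)>I_0(\bar s)$ and $T_0\ge\eps$. So $q$ may be replaced by $h_\mu$. The same result holds for $\mu'$, with a larger $\lambda$ by Eq.~\eqref{shift}. Equation~\eqref{reduce} now gives Eq.~\eqref{hot}.
\end{proof}

\begin{theorem}[Thermal yield with wall losses]\label{thm:wall}
Let Assumption~\ref{ass} hold, and fix $r\in[0,1)$. For a thermal start, the probability of running away before reaching the wall is asymptotic to $\varphi(r)\Gamma_\mu/\mu$ as $\eps\to0$. In particular,
\[
n_{\rm RE}(\eps,\eps,r)\asymp\eps^{\mu G(p_c)/|F'(p_c)|}\,\Gamma_0 .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:h} with the constants $\mu$ and $\mu'$. By Eq.~\eqref{shift}, $\Gamma_{\mu'}=o(\Gamma_\mu)$. Now use Eqs.~\eqref{reduce} and~\eqref{Gamma}.
\end{proof}

\begin{theorem}[Exit law without the wall]\label{thm:rate}
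Let Assumption~\ref{ass} hold, and let $X$ have a thermal start. If $t_\eps/\log(1/\eps)\to\infty$ as $\eps\to0$, then
\[
\mathbb P(\tau\le t_\eps)\sim1-e^{-\Gamma_0t_\eps}.
\]
Moreover, $\Gamma_0\,\mathbb E\tau\to1$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:h} with $G=1$, $\mu=0$ and $\mu_\eps=\eta/t_\eps$. For every $\eta>0$,
\[
\mathbb Ee^{-\eta\tau/t_\eps}\sim\frac{\Gamma_0t_\eps}{\Gamma_0t_\eps+\eta}.
\]
Pass to a subsequence along which $\Gamma_0t_\eps$ converges in $[0,\infty]$. We use the continuity theorem \cite[XIII.1]{feller}: if the Laplace transforms of positive measures on $[0,\infty)$ converge on $(0,\infty)$ to that of a measure, then the distribution functions converge at its continuity points.

If the limit of $\Gamma_0t_\eps$ is nonzero, apply this to the law of $\tau/t_\eps$. If it is zero, apply it to that law divided by $\Gamma_0t_\eps$. The transforms then tend to $1/\eta$, the transform of Lebesgue measure. In both cases the first claim follows.

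With $\mu_\eps=\Gamma_0$ we have $\bar h\to1/2$, and Eq.~\eqref{level} gives $h\ge1/3$ everywhere. Hence $\sup_x\mathbb P_x(\Gamma_0\tau>2)\le2/3+e^{-2}<1$. By the Markov property, $\Gamma_0\tau$ has uniformly exponential tails, so its mean converges to $1$.
\end{proof}

\section{Application to the fully ionized model}\label{sec:app}

Take $F=v^{-2}$ and $\nu=\zeta/(2vp^2)$, as in \cite{source}. Assumption~\ref{ass} holds when $\alpha>1$ and $p_*>p_c=(\alpha-1)^{-1/2}$. Let a subscript $c$ denote the value at $p_c$, and put $\gamma_s=\sqrt{\alpha/(\alpha-1+s)}$. Direct evaluation gives
\begin{align*}
I_0(s)&=2\sqrt\alpha\,\big(\sqrt{\alpha-1+s}-\sqrt{\alpha-1}\big)-s,\\
I_1(s)&=\sqrt\zeta\int_{\gamma_s}^{\gamma_c}\Big(\frac{\alpha+2\sigma\gamma\sqrt{\gamma^2-1}}{\alpha-(\alpha-1)\gamma^2}\Big)^{1/2}d\gamma,\\
\lambda&=\frac{\zeta\gamma_c(p_c^2-1)}8-\frac{\gamma_c^2}2
+\sigma\Big[\frac{\zeta p_c^3(1+3p_c^2)}4-\frac{p_c^3}{2\gamma_c}-\frac{\zeta\gamma_c^2p_c}{4\beta_c}\Big]+\frac{\mu G(p_c)\,p_c^3}2 .
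\end{align*}

\subsection{A deep quench}

If $\eps=o(T_0^2)$, Theorem~\ref{thm:hot} reduces to
\[
n_{\rm RE}\sim\varphi(r)\Kout H(0)\,T_0^{\lambda-1/4}\exp\Big(-\frac{\gamma_c-1}{T_0}-p_c^2\sqrt{\frac{\zeta(\alpha+2\sigma\gamma_cp_c)}{T_0}}\Big).
\]
The fraction of electrons initially above $p_c$ is of order $T_0^{-1/2}e^{-(\gamma_c-1)/T_0}$. Counting them therefore overestimates the yield by more than any power of $1/T_0$.

\subsection{Radiation and wall losses}

The integral $I_1(s)$ increases strictly with $\sigma$, while $I_0$ does not depend on it. Radiation thus suppresses both mechanisms by a stretched exponential factor.

A natural estimate of the thermal yield is the wall-free rate $\Gamma_0$ times the confinement time $1/\mu$. By Theorem~\ref{thm:wall}, this is too large by a factor of order $\eps^{-\mu G(p_c)p_c^3/2}$. The exponent is set by the loss rate at the critical momentum.

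\subsection{The Connor--Hastie formula}

For $\sigma=0$ and no wall, the rate in Theorem~\ref{thm:rate} is
\[
\Gamma_0=C_{\rm CH}\,(2\eps)^{-3/2}(\alpha\eps)^{-\mathsf h}
\exp\Big(-\frac{(\sqrt\alpha-\sqrt{\alpha-1})^2}\eps-\sqrt{\frac{\zeta\alpha}{(\alpha-1)\eps}}\,\arcsin\frac1{\sqrt\alpha}\Big),
\]
where
\[
\mathsf h=\frac\zeta{16}-\frac12-\lambda=\frac{\alpha\zeta-Z+7+2\zeta(\alpha-2)\sqrt{\alpha/(\alpha-1)}}{16(\alpha-1)} .
\]
Here $(2\eps)^{-3/2}$ is the thermal collision frequency and $\alpha\eps$ is the ratio of the field to the Dreicer field. This is the formula of \cite{ch}, as recorded in \cite[Eq.~(2.2)]{hesslow}. Its undetermined prefactor is
\[
C_{\rm CH}=\pi^{-1/2}\alpha^{\mathsf h}K_0\Kin\Kout .
\]

\section{Conclusion}

We have found the low-temperature hot-tail and thermal yields of the three-dimensional runaway electron SDE, and the exit law without a wall, each with relative error tending to zero. The same cold exit probability $q_0$ supplies the constant $\Kout$ for every quench depth. The other non-explicit constant, $\Kin$, depends only on $Z$.

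The results are asymptotic. We give no rate for the error, and $\Kin$ and $\Kout$ are characterized by limits without being evaluated. The model is linear, the quench is instantaneous, and the field and temperature do not depend on the radius. Finite cooling times, radial profiles and temperature-dependent Coulomb logarithms are not covered.

\begin{thebibliography}{99}\small
\bibitem{begk} A.~Bovier, M.~Eckhoff, V.~Gayrard, and M.~Klein. Metastability in reversible diffusion processes I. \emph{J. Eur. Math. Soc.}, 6:399--424, 2004.
\bibitem{ch} J.~W. Connor and R.~J. Hastie. Relativistic limitations on runaway electrons. \emph{Nucl. Fusion}, 15:415, 1975.
\bibitem{dreicer} H.~Dreicer. Electron and ion runaway in a fully ionized gas II. \emph{Phys. Rev.}, 117:329, 1960.
\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume~II. Wiley, second edition, 1971.
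\bibitem{gurevich} A.~V. Gurevich. On the theory of runaway electrons. \emph{Sov. Phys. JETP}, 12:904, 1961.
\bibitem{hea} P.~Helander, L.-G. Eriksson, and F.~Andersson. Suppression of runaway electron avalanches by radial diffusion. \emph{Phys. Plasmas}, 7:4106, 2000.
\bibitem{hesslow} L.~Hesslow, L.~Unnerfelt, O.~Vallhagen, O.~Embreus, M.~Hoppe, G.~Papp, and T.~F\"ul\"op. Evaluation of the Dreicer runaway generation rate in the presence of high-$Z$ impurities using a neural network. arXiv:1910.00356, 2019.
\bibitem{kf} C.~F.~F. Karney and N.~J. Fisch. Current in wave-driven plasmas. \emph{Phys. Fluids}, 29:180, 1986.
\bibitem{kb} M.~D. Kruskal and I.~B. Bernstein. Princeton Plasma Physics Laboratory Report MATT-Q-20, 1962.
\bibitem{kulsrud} R.~M. Kulsrud, Y.-C. Sun, N.~K. Winsor, and H.~A. Fallon. Runaway electrons in a plasma. \emph{Phys. Rev. Lett.}, 31:690, 1973.
\bibitem{lms} C.~Landim, M.~Mariani, and I.~Seo. Dirichlet's and Thomson's principles for non-selfadjoint elliptic operators with application to non-reversible metastable diffusion processes. \emph{Arch. Ration. Mech. Anal.}, 231:887--938, 2019.
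\bibitem{lebedev} A.~N. Lebedev. Contribution to the theory of runaway electrons. \emph{Sov. Phys. JETP}, 21:931, 1965.
\bibitem{ms} B.~J. Matkowsky and Z.~Schuss. The exit problem for randomly perturbed dynamical systems. \emph{SIAM J. Appl. Math.}, 33:365--382, 1977.
\bibitem{mcdevitt} C.~J. McDevitt. A physics-informed deep learning model of the hot tail runaway electron seed. \emph{Phys. Plasmas}, 30:092501, 2023.
\bibitem{smith} H.~M. Smith and E.~Verwichte. Hot tail runaway electron generation in tokamak disruptions. \emph{Phys. Plasmas}, 15:072502, 2008.
\bibitem{stahl} A.~Stahl, E.~Hirvijoki, J.~Decker, O.~Embr\'eus, and T.~F\"ul\"op. Effective critical electric field for runaway-electron generation. \emph{Phys. Rev. Lett.}, 114:115002, 2015.
\bibitem{source} M.~Yang, Y.~Liu, D.~del-Castillo-Negrete, Y.~Cao, and G.~Zhang. Generative AI models for learning flow maps of stochastic dynamical systems in bounded domains. arXiv:2507.15990, 2025.
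\bibitem{zhang} G.~Zhang and D.~del-Castillo-Negrete. A backward Monte-Carlo method for time-dependent runaway electron simulations. \emph{Phys. Plasmas}, 24(9), 2017.
\bibitem{nongibbs} The Eyring--Kramers formula for non-Gibbsian diffusions in a double-well potential. arXiv:2612.22087, 2026.
\end{thebibliography}
\end{document}
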